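# Near-Optimal Freshness Crawl Under Overlapping, Burst-Limited Politeness Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal policies for polite Web crawling respect each host's request limit on average. A server, however, counts requests over finite windows, and one page can be subject to several overlapping limits. Suppose that a crawler may exceed a limit by at most $B\ge2$ requests in any window, and that each page is subject to at most $d$ limits. For Poisson page changes, we show that the worst-case fraction of freshness lost relative to the best average-rate policy is

$$\min\{1/B,\ d^2/B^4\},$$

up to a factor polylogarithmic in $B$ and $d$. Our online algorithm, PhaseBalancedCrawl, never violates a limit and attains this bound in expectation for every page, whatever the number of pages and the spread of their rates. No crawler does better in the worst case, and for $d=1$ a single host is enough to show this. For every fixed $d\ge2$ and every fixed $B$ above an absolute constant, it is also NP-hard to approximate the true optimum with a loss below a constant times the bound. In particular, once hosts and IP addresses both impose limits, the problem has no polynomial-time approximation scheme unless P = NP.

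**KEYWORDS:** Web crawling; politeness constraint; token bucket; discrepancy; hardness of approximation

## 1 INTRODUCTION

A search engine keeps its index fresh by revisiting pages, and the servers holding those pages decide how much revisiting they will accept. Kolobov, Peres, Lubetzky and Horvitz [14] computed the optimal Poisson crawl rates under such *politeness constraints*. They made two simplifications. They imposed each limit only in expectation, on the grounds that servers tolerate short spikes. They also set aside per-IP limits, which can cut across hosts.

It is not obvious what these simplifications hide. A page is freshest when it is crawled at equal intervals. But many equally spaced request streams with different periods drift in and out of alignment and produce large bursts. Moving a request to calm one server disturbs the page's own spacing, and it disturbs every other limit that the page is subject to.

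We determine the worst-case cost of this conflict. Let $B$ be the tolerated burst, let $d$ be the maximum number of constraints on a page, and put

$$\varepsilon(B,d)=\min\{1/B,\ d^2/B^4\}.$$

Under Poisson page changes, our contributions are:

- **An algorithm.** PhaseBalancedCrawl turns any rates that satisfy the constraints on average into a schedule that satisfies them in every window. Each page loses an expected fraction $O(\varepsilon(B,d)\log^6(dB))$ of the freshness of perfectly periodic crawling (Theorem 3.1). For bounded $d$, the loss thus falls essentially as $B^{-4}$. The standard analysis of throttling gives essentially $B^{-1}$.
- **A guarantee for the model of [14].** Measured against Poisson crawling, the loss can be made at most $8d\exp(-c(B^2/d)^{1/3})$ for an absolute constant $c>0$ (Corollary 3.4).
- **A matching lower bound.** For all $B\ge2$ and $d\ge1$, there are instances on which every crawler loses $\Omega(\varepsilon(B,d))$ (Theorem 4.1).
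- **A matching hardness result.** For fixed $d\ge2$ and large enough fixed $B$, it is NP-hard to tell instances with no loss from instances with loss $\Omega(\varepsilon(B,d))$ (Theorem 4.2). So, unless P = NP, our approximation guarantee is the best possible up to the polylogarithmic factor, even against the true optimum.

## 2 BACKGROUND AND ASSUMPTIONS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Schedules and Freshness

Each page $i\in W=\{1,\dots,n\}$ has an importance $\mu_i>0$. It changes according to an independent Poisson process of rate $\Delta_i>0$, which the crawler observes only by crawling it. A *schedule* is a locally finite multiset of requests, each consisting of a page and a time. All copies are fresh at time 0.

Let $a_i(t)$ be the time since page $i$ was last crawled. Given everything the crawler has seen, its copy is fresh with probability $e^{-\Delta_i a_i(t)}$. The *value* of a policy, which may be randomized and adaptive, is therefore

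$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_i\mu_i e^{-\Delta_i a_i(t)}\,dt .$$

A gap of length $x$ between crawls contributes expected fresh time $g_i(x)=(1-e^{-\Delta_i x})/\Delta_i$.

### 2.2 Constraints on Crawl Rate

A *constraint* is a set $S\subseteq W$ with a rate $R_S>0$. It may represent a host, an IP address, a domain or the crawler's own bandwidth. Each page lies in at least one and at most $d$ constraints, and otherwise the family $\mathcal S$ of constraints is arbitrary. The setting of [14] has $d=2$. Let $N_S(I)$ be the number of requests for pages of $S$ during the interval $I$.

**Definition 2.1.** For an integer $B\ge2$, a schedule is *$B$-polite* if

$$N_S(I)\le R_S|I|+B\qquad\text{for every }S\in\mathcal S\text{ and every interval }I. \tag{1}$$

This is the usual token bucket [7]. Let $\mathrm{OPT}_B$ be the supremum of the values of policies that are always $B$-polite.

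### 2.3 The Average-Rate Benchmark

Call a rate vector $\vec\rho\ge0$ *feasible* if $\sum_{i\in S}\rho_i\le R_S$ for all $S$. Crawling page $i$ periodically at rate $\rho$ gives freshness $\varphi_i(\rho)=\rho\,g_i(1/\rho)$, with $\varphi_i(0)=0$. This function is concave, and it is at least the freshness $\rho/(\rho+\Delta_i)$ of Poisson crawling [3, 6]. Our benchmark is the value of the concave program

$$F^*=\max_{\vec\rho\text{ feasible}}\ \sum_i\mu_i\varphi_i(\rho_i).$$

**Lemma 2.2.** *$\mathrm{OPT}_B$ is the supremum of the values of periodic $B$-polite schedules that crawl every page, and $\mathrm{OPT}_B\le F^*$.*

*Proof.* Take a $B$-polite schedule on $(0,T]$, append one crawl of each page, and repeat the result forever. Separate consecutive pieces (the copies of the schedule and the single crawls) by pauses of length $B/\min_S R_S$. An interval meeting $j$ pieces contains $j-1$ pauses, which pay for all but one of the $j$ burst allowances. So (1) holds.

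The period is $T+O(1)$, and the weighted fresh time per period is at least that of the original schedule minus $\sum_i\mu_i/\Delta_i$. Apply this to an outcome of any policy that is at least as good as its average, and let $T\to\infty$. This proves the first claim. A periodic $B$-polite schedule has feasible rates, so the second claim follows from the concavity of $g_i$. ∎

### 2.4 Online Vector Balancing

We use the following result as a subroutine.

**Theorem 2.3 (Aden-Ali [1]).** *There is a randomized online algorithm that, given a fixed sequence of vectors $v_1,v_2,\dots$ of Euclidean norm at most 1, chooses signs $\chi_j$ such that every prefix sum is a sum of three coupled standard Gaussian vectors. Consequently, for every prefix and every vector $y$,*

$$\mathbb E\exp\Big\langle y,\sum_j\chi_jv_j\Big\rangle\le\exp(9\|y\|_2^2/2).$$

The algorithm does not need the length of the sequence or the dimension. Each step uses only the coordinates in the support of the current vector.

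## 3 NEAR-OPTIMAL CRAWL UNDER BURST LIMITS

### 3.1 The Formal Model

**Problem 1 (Freshness crawl under burst-limited constraints).**

**Input:** importances $\vec\mu$, change rates $\vec\Delta$, constraints $\{(S,R_S)\}$ and a burst allowance $B$.

**Output:** a $B$-polite policy of maximum value.

We first solve the concave program for $F^*$, and then realize its rates by the following theorem.

**Theorem 3.1.** *There is a randomized online algorithm that, given any feasible $\vec\rho$, always produces a $B$-polite schedule in which each page $i$ has expected long-run freshness at least $(1-\delta)\varphi_i(\rho_i)$, where*

$$\delta=C\min\left\{\frac{\log(dB)}{B},\ \frac{d^2\log^6B}{B^4}\right\}.$$

*In particular, $\mathrm{OPT}_B\ge(1-\delta)F^*$.*

### 3.2 The Approach

The intuition is as follows. If a page's gaps vary by a fraction $1/M$, it loses only a fraction $O(1/M^2)$ of its freshness. This flexibility lets it move to an arbitrary new phase every $M$ crawls. One choice of phase moves about $M$ requests in each of $d$ constraints, so it acts as a vector of norm about $\sqrt{dM}$. Balancing these vectors keeps bursts near $\sqrt{dM}$. Setting $B\approx\sqrt{dM}$ gives a loss of $d^2/B^4$.

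**Phases.** Fix integers $M\ge4$ and $\ell\ge1$, and put $\eta=2^{-\ell}$ and $r_i=(1-\eta)\rho_i$. Ignore pages with $\rho_i=0$. Let $\omega$ be the trapezoid that equals 1 on $[0,1]$, vanishes outside $(-1,2)$, and is linear in between. For $t\ge0$ define

$$\theta_i(t)=r_it+U_i+\sum_{k\ge-1}\xi_{i,k}\,\omega\!\left(\frac{r_it}{M}-k\right),\qquad \xi_{i,k}=\sum_{p=1}^{\ell}\chi_{i,k,p}\,2^{-p-1}.$$

Here the $U_i$ are independent and uniform on $[0,1)$, and the signs $\chi_{i,k,p}=\pm1$ are ours to choose. Page $i$ *proposes* a request at each $t>0$ where $\theta_i(t)$ is an integer. It thus makes $\lfloor\theta_i(t)\rfloor-\lfloor\theta_i(s)\rfloor$ proposals in $(s,t]$.

We call the $k$-th term of the sum *bump $k$*. At any time one bump has $\omega=1$, and its two neighbors have weights adding up to 1. Since $|\xi_{i,k}|<1/2$, every choice of signs gives

$$|\theta_i(t)-r_it-U_i|\le1,\qquad |\theta_i'(t)/r_i-1|\le1/M. \tag{2}$$

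**Vectors.** Put $b=B/4$. For each $S$ and each level $0\le j\le\ell$, cut $(0,\infty)$ into consecutive *cells* of length $2^jb/R_S$, each open on the left and closed on the right.

Suppose that the $U_i$ and some of the signs have been set. The *averaged count* of page $i$ in an interval is its mean number of proposals there when the remaining signs are filled in uniformly at random.

The vector $v_{i,k,p}$ has one coordinate for each pair $(S,J)$, where $J$ is a cell of $S$. The coordinate is zero if $i\notin S$. Otherwise it is half the change in the averaged count of page $i$ in $J$ when $\chi_{i,k,p}$ goes from $-1$ to $+1$. Let $\sigma_p^2=8dM\ell\,2^{-p}$.

> **Algorithm 1: PhaseBalancedCrawl**
>
> **Input:** feasible rates $\vec\rho$, the constraints, $B$, and parameters $M,\ell$.
>
> 1. Draw the $U_i$.
> 2. For $p=\ell,\ell-1,\dots,1$, and for each $\beta=0,1,2$, run one *round*:
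>    - form $v_{i,k,p}$ for all $i$ and all $k\equiv\beta\pmod 3$, using the signs set in earlier rounds;
>    - feed the vectors $v_{i,k,p}/\sigma_p$, in a fixed order, to a fresh copy of the algorithm of Theorem 2.3, and take its outputs as the $\chi_{i,k,p}$.
> 3. Process the proposals in time order. Send each one unless doing so would violate (1), in which case discard it.

Section 3.5 explains how to interleave the rounds online.

### 3.3 Correctness

Step 3 guarantees politeness. The main task is to show that it rarely discards anything. We will use Hermite's identity, valid for every integer $K\ge1$:

$$\frac1K\sum_{z=0}^{K-1}\Big\lfloor y+\frac zK\Big\rfloor=\frac{\lfloor Ky\rfloor}{K}. \tag{3}$$

**Lemma 3.2.** *We have $\|v_{i,k,p}\|_2\le\sigma_p$. Moreover, a round changes the vector of averaged counts, summed over the pages of each constraint, by exactly $\sum_{i,k}\chi_{i,k,p}v_{i,k,p}$.*

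*Proof.* Fix $t$ and consider a bump with $\omega=1$ at $t$. Its signs with indices $1,\dots,p-1$ are not yet set. Their contribution is uniform on a progression with $K=2^{p-1}$ terms and step $1/K$. By (3), averaging $\lfloor\theta_i(t)\rfloor$ over them gives $\lfloor Ky\rfloor/K$, where $y$ collects the other terms.

Flipping $\chi_{i,k,p}$ to $+1$ increases $y$ by an amount in $[0,2^{-p}]$. Hence it increases the average of $\lfloor\theta_i(t)\rfloor$ by an amount in $[0,2^{1-p}]$. Every coordinate of $v_{i,k,p}$ therefore has absolute value at most $2^{-p}$.

The flip affects only proposals in the support of bump $k$. By (2), there are at most $3M+4\le4M$ of these under either sign. So the absolute values of the coordinates in one level of one constraint sum to at most $4M$. This gives

$$\|v_{i,k,p}\|_2^2\le d(\ell+1)\cdot4M\cdot2^{-p}\le\sigma_p^2 .$$

Finally, the bumps of one page in one round have supports with disjoint interiors. Each $\theta_i(t)$ thus depends on at most one sign of the round, so the effects of these signs add. ∎

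**Lemma 3.3.** *There is an absolute constant $C_0$ such that, if $B^2\ge C_0dM\ell^3$, then for each page $i$ and integer $j$, the proposal at which $\theta_i=j$ is discarded with probability at most $d\eta$.*

*Proof.* Condition on $U_i$, and first fix a time $t$.

If a proposal of page $i$ at time $t$ is discarded, then some $S\ni i$ has more than $R_S(t-s)+B$ proposals in some interval $[s,t]$. Let $I$ be the union of the $L$ level-0 cells of $S$ that meet $[s,t]$. Since $t-s\ge(L-2)b/R_S$, the interval $I$ contains more than $(L+2)b$ proposals for $S$. Also $\sum_{i'\in S}r_{i'}|I|\le(1-\eta)Lb$. With $z=2+\eta L$, we conclude that

$$\#\{\text{proposals for }S\text{ in }I\}-\sum_{i'\in S}r_{i'}|I|>zb. \tag{4}$$

For fixed $t$, the interval $I$ is determined by $S$ and $L$. Write the left side of (4) as $X+Y$. Here $X$ is the same expression with the averaged counts before the first round in place of the actual counts, and $Y$ is the total change made by the rounds.

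*The term $X$.* It is a sum of independent variables $X_{i'}$, each a function of $U_{i'}$. They have mean zero because $\mathbb E\lfloor y+U_{i'}\rfloor=y$.

By (3) with $K=2^\ell$, the initial average of $\lfloor\theta_{i'}(t')\rfloor$ lies in an interval of length $\eta$ whose right end is $r_{i'}t'+U_{i'}-(1-\eta)/2$. Hence $|X_{i'}|\le\eta$. Since also $X_{i'}\ge-r_{i'}|I|$, we get $\mathbb EX_{i'}^2\le\eta r_{i'}|I|$. The variances thus sum to at most $\eta Lb\le zb$. Bounding the conditioned term $X_i$ by 1 and applying Bernstein's inequality to the rest gives

$$\Pr(X>zb/2)\le e^{-zb/35}.$$

*The term $Y$.* The interval $I$ is a disjoint union of at most $2\ell+\eta L\le\ell z$ cells. Let $y$ be the indicator vector of these cells of $S$.

Given all the $U_{i'}$ and all earlier rounds, the vectors of a round form a fixed sequence, and only a finite prefix of it meets the support of $y$. So Lemma 3.2 and Theorem 2.3 apply to each round in turn. Since $3\sum_p\sigma_p^2\le24dM\ell$, they give

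$$\mathbb Ee^{\lambda Y}\le\exp(108\lambda^2dM\ell^2z),\qquad\text{hence}\qquad \Pr(Y>zb/2)\le\exp\left(-\frac{zb^2}{1728\,dM\ell^2}\right).$$

For large $C_0$, both tail bounds are at most $\eta^{4z}$. Summing over $L\ge1$ and $S\ni i$, the probability that (4) holds for some $S$ and $L$ is at most

$$2d\eta^8\sum_{L\ge1}\eta^{4\eta L}\le d\eta^7 .$$

The time of the proposal is itself random. By (2), however, it lies in an interval of length $2/r_i$ determined by $U_i$ and $j$. At most four bumps affect that interval, so the proposal has at most $\eta^{-4}$ possible times. A union bound over them finishes the proof. ∎

*Proof of Theorem 3.1.* Fix a page, drop its index, and put $\tau=1/r$ and $y=\Delta\tau$. By (2), its gaps between proposals have the form $\tau(1+u)$ with $|u|\le1/(M-1)$. Also by (2), the sum of $u$ over any run of consecutive gaps is bounded. For $x\ge\tau/2$,

$$\frac{\tau^2|g''(x)|}{g(\tau)}\le\frac{y^2}{2\sinh(y/2)}\le3 .$$

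By Taylor's theorem, the long-run average of $g$ over these gaps is at least $(1-3/M^2)g(\tau)$. A discarded proposal costs at most $g(2\tau)\le2g(\tau)$. Concavity gives $\varphi(r)\ge(1-\eta)\varphi(\rho)$. So under the hypothesis of Lemma 3.3, the expected freshness is at least

$$(1-3/M^2-3d\eta)\,\varphi(\rho).$$

Take $\ell=\lceil4\log_2B\rceil$ and $M=\lfloor B^2/(C_0d\ell^3)\rfloor$. If $M\ge4$, this proves the bound $Cd^2\log^6B/B^4$. If $M<4$, that bound exceeds 1 for large $C$.

For the other bound, use plain throttling: set all $\xi_{i,k}=0$, skip step 2, and take $\eta=60\log(dB)/B$. We may assume $\eta<1/2$. Given $U_i$, the proposal times of page $i$ are fixed and equally spaced.

The left side of (4) is now a sum of independent centered variables bounded by 1, with total variance at most $Lb\le zb/\eta$. After setting aside page $i$, Bernstein's inequality bounds the probability of (4) by $e^{-\eta zb/10}$. Summing over $L$ and $S$ bounds the discard probability by

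$$\frac{10d\,e^{-\eta b/5}}{\eta^2b}\le\frac1B .$$

The loss is at most $\eta+1/B$. The algorithm runs whichever variant has the better bound. ∎

### 3.4 Comparison with Poisson Crawling

The model of [14] promises page $i$ freshness $\rho_i/(\rho_i+\Delta_i)$. That promise survives strict enforcement almost exactly.

**Corollary 3.4.** *For every feasible $\vec\rho$, there is an always $B$-polite policy that gives each page expected long-run freshness at least*

$$\left(1-8d\,e^{-c(B^2/d)^{1/3}}\right)\frac{\rho_i}{\rho_i+\Delta_i}.$$

*Proof.* Run Algorithm 1 with $M=4$ and $\ell=\lfloor(B^2/(4C_0d))^{1/3}\rfloor$. If $\ell=0$, the claim is vacuous for small $c$.

In the notation above, $|u|\le1/2$ and $u$ averages to zero. By convexity, $e^{-y(1+u)}$ averages to at most $e^{-y}\cosh(y/2)$. This is at most $1/(1+y)$, as one sees by comparing the power series of $(1+y)\cosh(y/2)$ and $e^y$. The proposals therefore have freshness at least $1/(1+y)=r/(r+\Delta)$.

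Discards cost at most $d\eta\,r\,g(2\tau)\le3d\eta/(1+y)$. Replacing $r$ by $\rho$ costs a further fraction $\eta$, and $4d\eta$ is at most the stated loss. ∎

### 3.5 Implementation Considerations

Number the rounds $j=1,\dots,3\ell$. Set the round-$j$ sign of bump $k$ of page $i$ at time

$$\max\{0,\ (k-1-2(3\ell-j))M/r_i\},$$

breaking ties by round and then in a fixed way. Its vector depends only on earlier-round signs of bumps $k-2,\dots,k+2$ of the same page, and these are already set. Every bump is complete before it takes effect, and the order within each round is deterministic.

Each vector can be computed by enumerating the values of the three bumps active at a time, and coordinates can be initialized when first used. With the parameters of Theorem 3.1, this takes $d\cdot B^{O(1)}$ amortized real-arithmetic, sampling and dictionary operations per proposal. The algorithm sees only $\vec\rho$, so it can also realize rates chosen without knowledge of $\vec\Delta$. Its constants are large, and we make no claim about its practical speed.

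## 4 MATCHING LOWER BOUNDS

**Theorem 4.1.** *For all $B\ge2$ and $d\ge1$, there is an instance with at most $d$ constraints per page and $\mathrm{OPT}_B\le(1-c\,\varepsilon(B,d))F^*$. For $d=1$, it consists of a single host.*

**Theorem 4.2.** *There is an absolute constant $B_0$ such that, for all fixed $B\ge B_0$ and $d\ge2$, it is NP-hard to distinguish instances with $\mathrm{OPT}_B=F^*$ from instances with $\mathrm{OPT}_B\le(1-c\,\varepsilon(B,d))F^*$. For $d=2$, this holds even if the constraints form two families of disjoint sets, such as hosts and IP addresses.*

### 4.1 The Approach

If a schedule loses much less than $1/M^2$, then a typical page keeps nearly the same phase for $M$ periods. Over that much time, $M$ suitably spaced crawl frequencies are orthogonal, so their fluctuations cannot cancel one another. Any cancellation must happen among pages of the same frequency. We encode an NP-hard problem in that cancellation.

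Write $\mathsf e(x)=\exp(2\pi\sqrt{-1}\,x)$. By Lemma 2.2, we need only consider periodic $B$-polite schedules that crawl every page. We extend them to all of $\mathbb R$ and write $\langle\cdot\rangle$ for the time average over a period $T$.

### 4.2 Near-Optimal Schedules as Signals

Call an instance *calibrated* to rates $\vec\rho>0$ if the following hold:

- every constraint satisfies $\sum_{i\in S}\rho_i=R_S=R$ for a common $R$;
- $\Delta_i=\rho_i$ and $\mu_i=d_i\rho_i$, where $d_i$ is the number of constraints containing $i$.

Given a schedule, write each gap of page $i$ as $(1+u)/\rho_i$, where $u\ge-1$. Put $\kappa(u)=e^{-u}-1+u\ge0$, and let $\kappa_i$ be $1/T$ times the sum of $\kappa(u)$ over the page's gaps in one period. Let $w_S\ge0$ be $R$ minus the schedule's request rate in $S$.

**Lemma 4.3.** *In a calibrated instance, $\vec\rho$ attains $F^*$. A schedule of value $(1-\varepsilon)F^*$ satisfies*

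$$\frac1{|\mathcal S|}\sum_S\Big(w_S+\sum_{i\in S}\kappa_i\Big)\le3\varepsilon R .$$

*Proof.* A gap of page $i$ contributes

$$d_i(1-e^{-1-u})=d_i\left[\Big(1-\frac2e\Big)+\frac{1+u}{e}-\frac{\kappa(u)}e\right].$$

The numbers $1+u$ sum to $\rho_iT$ over a period. Hence the value of the schedule is

$$\Big(1-\frac1e\Big)R|\mathcal S|-\Big(1-\frac2e\Big)\sum_Sw_S-\frac1e\sum_S\sum_{i\in S}\kappa_i .$$

The same identity holds for equally spaced crawls at any positive feasible rates, so $F^*=(1-1/e)R|\mathcal S|$, attained at $\vec\rho$. Finally, $(1-1/e)/(1-2/e)<3$. ∎

Fix a Schwartz function $K$ whose Fourier transform $\widehat K(f)=\int K(x)\mathsf e(-fx)\,dx$ is supported in $(1/2,2)$ and equals $1/f$ on $[1,3/2]$. Let $X_i(t)=\sum_sK(t-s)$, where $s$ ranges over the crawl times of page $i$. Let $X_S=\sum_{i\in S}X_i$.

**Lemma 4.4.** *We have $|X_S|\le CB+D_S$ for a function $D_S\ge0$ with $\langle D_S\rangle\le Cw_S$.*

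*Proof.* Let $\Phi(t)$ be the counting function of requests in $S$, minus $Rt$. Put $\Lambda(t)=\Phi(t)-\inf_{s\le t}\Phi(s)$. This function is periodic, and by (1) it takes values in $[0,B]$.

Since $\Phi-\Lambda$ is nonincreasing, the request measure equals $R\,dt+d\Lambda-d\nu$, where $\nu\ge0$ has mass $w_ST$ per period. As $\widehat K(0)=0$, we get $X_S=K'*\Lambda-K*\nu$. Take $D_S=|K|*\nu$. ∎

Define $Z_i(t)=\mathsf e(\rho_ia_i(t))$ if $\rho_i\in[1,3/2]$, and $Z_i=0$ if $\rho_i\in[2,5]$.

**Lemma 4.5.** *For such pages, $X_i=Z_i+A_i+D_i$ with $\langle|A_i|^2\rangle\le C\kappa_i$ and $\langle|D_i|\rangle\le C\kappa_i$. Moreover,*

$$\big\langle|Z_i(t+1)-\mathsf e(\rho_i)Z_i(t)|^2\big\rangle\le C\kappa_i .$$

*Proof.* Put $\tau=1/\rho_i$. Fix $t$, and list the crawl times as $\dots\le s_{-1}\le s_0\le t<s_1\le\cdots$, with $s_{j+1}-s_j=\tau(1+u_j)$. Poisson summation gives

$$Z_i(t)=\sum_{l\in\mathbb Z}K(t-s_0-l\tau).$$

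Let $\Gamma_\pm(x)=\sum_{l\ge0}K(t-x\mp l\tau)$. Then $Z_i(t)=\Gamma_+(s_0+\tau)+\Gamma_-(s_0)$ and $K(t-x)=\Gamma_\pm(x)-\Gamma_\pm(x\pm\tau)$. Regrouping terms,

$$X_i(t)-Z_i(t)=\sum_{j\ge0}\big[\Gamma_+(s_{j+1})-\Gamma_+(s_j+\tau)\big]+\sum_{j<0}\big[\Gamma_-(s_j)-\Gamma_-(s_{j+1}-\tau)\big].$$

Both $\Gamma_\pm$ and its derivative are bounded by $C(1+\max\{\pm(x-t),0\})^{-2}$. So the $j$-th term is at most $C\min\{|u_j|,1\}\,\psi_j(t)$ in absolute value, where

$$\psi_j(t)=\big(1+\operatorname{dist}(t,[s_j,s_{j+1}])\big)^{-2},\qquad\int\psi_j\le C(1+|u_j|).$$

Call a gap *mild* if $|u_j|\le1/2$, and *wild* otherwise. Mild gaps have $u_j^2\le C\kappa(u_j)$, and wild gaps have $1+|u_j|\le C\kappa(u_j)$. Let $A_i$ collect the mild terms and $D_i$ the wild ones. Integrating gives the bound on $D_i$.

Mild gaps have length at least $1/10$, so their $\psi_j(t)$ sum to at most $C$. By Cauchy–Schwarz, $|A_i|^2\le C\sum_{\text{mild}}u_j^2\psi_j$, and integrating gives the bound on $A_i$.

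Lastly, $Z_i(t+1)=\mathsf e(\rho_i)Z_i(t)\,\mathsf e(-\sum u_j)$, where the sum is over the gaps ending in $(t,t+1]$. At most $C$ of these are mild, and $|Z_i|\le1$. Whether or not one of them is wild, the squared difference is therefore at most $C\sum\kappa(u_j)$. Now average over $t$. ∎

### 4.3 The Instances

Let $G$ be a multigraph with vertex set $V$. Assign a unit complex number $z_\alpha$ to each edge $\alpha$, and put $y_v=\sum_{\alpha\ni v}z_\alpha$. Call $G$ *balanced* if some assignment of sixth roots of unity makes every $y_v$ zero. Call it *$\gamma$-unbalanced* if every assignment has $|V|^{-1}\sum_v|y_v|^2\ge\gamma$.

**Lemma 4.6.** *For some absolute $\gamma>0$, it is NP-hard to distinguish balanced from $\gamma$-unbalanced bipartite multigraphs whose degrees are all 3 or 4.*

*Proof.* Consider systems of four-element sets in which each element lies in at most three sets. A $\pm1$ assignment *splits* a set if it sums to zero there. For some $\gamma_0>0$, it is NP-hard to distinguish systems in which all sets can be split from systems in which every assignment fails on at least a $\gamma_0$ fraction of the sets ([19, Lemma 3.2], building on [10]).

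Create two vertices for each set. For an element lying in $j\ge1$ sets, create a cycle of length $2j$ (a double edge if $j=1$). Match its odd vertices to the first vertices of these sets, and its even vertices to their second vertices. Each edge *belongs* to the element whose cycle it touches. The graph is bipartite, has degrees 3 and 4, and has ten vertices per set.

Suppose that an assignment $x$ splits all sets. At each set vertex, pair up edges belonging to elements of opposite values. Splice each pair into one edge and delete the set vertex. The result is a cubic multigraph on the cycle vertices. It is bipartite, with sides given by the value of the element times the parity sign of the vertex.

By König's theorem, this multigraph has a proper edge coloring by the cube roots of unity. Let $z_\alpha$ be the color of $\alpha$ times the value of the element it belongs to. Then every $y_v$ vanishes.

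Conversely, suppose that some assignment has mean $|y_v|^2$ below $\gamma$. Three unit numbers summing to zero have equal cubes. Four unit numbers summing to zero form two antipodal pairs, and so do their cubes. By compactness, for each $\beta>0$ there is $\beta'>0$ such that, whenever $|y_v|\le\beta'$, the numbers at $v$ are within $\beta$ of such a configuration.

Draw a random line through the origin, and give each edge a sign according to the side on which $z_\alpha^3$ lies. A vertex *fails* if it has degree 3 and its signs are not all equal, or degree 4 and its signs are not split evenly. For some line, the fraction of failing vertices is at most $C\beta+\gamma/\beta'^2$.

Give each element the sign of one edge of its cycle. A set is split unless its first vertex, or a vertex on one of its four cycles, fails. Each failing vertex spoils at most three sets. So the unsplit fraction is at most $30(C\beta+\gamma/\beta'^2)$, which is below $\gamma_0$ for suitable $\beta$ and $\gamma$. ∎

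**The construction.** Take such a graph $G$, positive integers $M,q,h$ with $m=Mq\ge B^2$, and signs $H_{r,k,j}$ for $r\in[h]$, $0\le k<M$ and $j\in[q]$. Put

$$f_k=1+\frac{k}{2M},\qquad b=\lfloor B/2\rfloor,\qquad L=\lceil100m/b\rceil,\qquad R=bL\le101m .$$

For each *layer* $(k,j)$, create the following pages.

- One page of rate $f_k$ for each edge. Let $P_{v,k,j}$ be the set of these pages at vertex $v$.
- For each vertex $v$, a set $Q_{v,k,j}$. It has one page of rate $3f_k$ if $v$ has degree 3, and two pages of rate $2f_k$ if $v$ has degree 4.

For each $v$ and $r$, create two constraints $S^+_{v,r}$ and $S^-_{v,r}$. If $H_{r,k,j}=1$, put $P_{v,k,j}$ in $S^+_{v,r}$ and $Q_{v,k,j}$ in $S^-_{v,r}$. Otherwise do the reverse.

The two constraints now have the same total rate, which is a multiple of $1/(2M)$ and is at most $6m$. Add to both a common *pool* of new pages of rate $1/(2M)$ that brings this total to $R$. Calibrate the instance to these rates. Each page lies in at most $2h$ constraints.

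For $x\in\mathbb C^{M\times q}$ with Euclidean norm $|x|$, define

$$(\mathcal Tx)(r,s)=\sum_{k,j}H_{r,k,j}\,\mathsf e(f_ks)\,x_{k,j},\qquad r\in[h],\ s\in\mathbb Z/2M\mathbb Z .$$

Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of such functions refer to the uniform probability measure. If $H_k$ is the $h\times q$ sign matrix of frequency $k$, then orthogonality in $s$ gives

$$\|\mathcal Tx\|_2^2=\frac1h\sum_k|H_kx_k|^2 . \tag{5}$$

**Lemma 4.7.** *There is an absolute integer constant $h_0$ such that, for all $M,q$ and $h=h_0q$, some choice of signs satisfies:*

*(a) $\|\mathcal Tx\|_2\le C|x|$ for all $x$;*

*(b) $\|\mathcal Tx\|_1\ge c\sqrt m$ whenever $|x|^2\ge\gamma m/2$ and all $|x_{k,j}|\le4$.*

*Proof.* Choose the signs independently and uniformly. We use two standard facts [22]. First, a random $h\times q$ sign matrix with $h\ge q$ has expected operator norm at most $C\sqrt h$. Second, by Talagrand's inequality, a convex 1-Lipschitz function of independent signs deviates from its mean by more than $\lambda$ with probability at most $Ce^{-c\lambda^2}$.

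By the first fact, Markov's inequality and (5), property (a) holds with probability at least $2^{-M}$. Its constant does not depend on $h_0$.

Fix $x$ as in (b). As a function of $H$, the quantity $\|\mathcal Tx\|_1$ is a seminorm, and by (5) it is $(4/\sqrt{h_0})$-Lipschitz. Khintchine's inequality shows that its mean is at least $|x|/\sqrt3\ge\sqrt{\gamma m/6}$. It therefore falls below half this bound with probability at most $Ce^{-c\gamma h_0m}$.

The vectors in (b) have a net of coordinatewise mesh $\beta$ and size $(C/\beta)^{2m}$. For small constant $\beta$, property (a) extends the bound from the net to all these vectors, losing at most another factor of 2. For large constant $h_0$, the probability that the bound fails somewhere on the net is below $2^{-m}\le2^{-M}$. So some choice satisfies both properties. ∎

We use two parameter settings, where $C_1$ and $C_2$ are large integer constants.

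- **Case I, $2\le d<2h_0$.** Take $h=q=1$, $H\equiv1$ and $M=C_1B^2$. By (5), $\|\mathcal Tx\|_2=|x|$.
- **Case II, $d\ge2h_0$.** Take $q=\min\{\lfloor d/(2h_0)\rfloor,B^2\}$, $h=h_0q$ and $M=\lceil C_2B^2/q\rceil$, with $H$ from Lemma 4.7.

In both cases $2h\le d$, $B^2\le m\le CB^2$, and property (a) holds.

### 4.4 Correctness

**Lemma 4.8.** *If $G$ is balanced and $B\ge B_0$, then $\mathrm{OPT}_B=F^*$.*

*Proof.* Take a balancing assignment $z$ and independent uniform shifts $\sigma_{k,j}\in[0,1)$. Crawl the page of edge $\alpha$ in layer $(k,j)$ whenever $\mathsf e(f_kt+\sigma_{k,j})=z_\alpha$.

At a vertex of degree 3, the crawls of $P_{v,k,j}$ together form a progression of rate $3f_k$. At a vertex of degree 4, they form two progressions of rate $2f_k$. Crawl the pages of $Q_{v,k,j}$ along these same progressions. Then $S^+_{v,r}$ and $S^-_{v,r}$ have the same multiset of request times.

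All requests of a layer lie in the lattice $\{t:6(f_kt+\sigma_{k,j})\in\mathbb Z\}$, with multiplicity at most two in each constraint. Cut time into slots of length $1/L$. Since $L\ge100$, a slot contains at most one point of each lattice, and it does so with probability at most $9/L$.

The expected number of lattices meeting a slot is thus at most $0.09b$. By Chernoff's bound, the number exceeds $b/2$ with probability at most $2^{-b/2}$. The pattern has period $2M$, which contains $2ML\le CB^3$ slots. So for large $B$, some shifts leave at most $b$ requests per constraint in every slot.

Use each pool to fill every slot to exactly $b$ requests. This takes one request per pool page per period. Every page is now crawled periodically at its calibrated rate, so the value is $F^*$. An interval $I$ meets at most $L|I|+2$ slots, so each constraint has at most $R|I|+B$ requests in it. ∎

**Lemma 4.9.** *If $G$ is $\gamma$-unbalanced, then $\mathrm{OPT}_B\le(1-c\,\varepsilon(B,d))F^*$ for every $B\ge2$.*

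*Proof.* Take a schedule of value $(1-\varepsilon)F^*$. Norms now also average over $v\in V$ and over $t$. Define vectors $y_v(t)$ and $\delta_v(t)$ in $\mathbb C^{M\times q}$ by

$$y_v(t)_{k,j}=\sum_{i\in P_{v,k,j}}Z_i(t),\qquad \delta_v(t)_{k,j}=y_v(t+1)_{k,j}-\mathsf e(f_k)\,y_v(t)_{k,j}.$$

The entries of $y_v(t)$ have modulus at most 4. At each time and in each layer, the $Z_i(t)$ assign unit numbers to the edges of $G$. Hence

$$\frac1{|V|}\sum_v|y_v(t)|^2\ge\gamma m\qquad\text{for every }t. \tag{6}$$

The pool cancels in $X_{S^+_{v,r}}-X_{S^-_{v,r}}$, and the pages of $Q_{v,k,j}$ have $Z_i=0$. So Lemma 4.5 gives

$$X_{S^+_{v,r}}(t)-X_{S^-_{v,r}}(t)=\mathcal T\big(y_v(t)+A_v(t)+D_v(t)\big)(r,0), \tag{7}$$

where each entry of $A_v$ and $D_v$ is a signed sum of at most six of the corresponding error terms. By Lemmas 4.3 and 4.5, the averages over $v$ and $t$ of

$$|A_v|^2,\qquad|\delta_v|^2,\qquad\sum_{k,j}|(D_v)_{k,j}|$$

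are all at most $C\varepsilon m$. So is the average of $w_S$ over the constraints.

For $0\le s<2M$, iterating the definition of $\delta_v$ gives

$$\mathcal Ty_v(t+s)(r,0)=\mathcal Ty_v(t)(r,s)+\sum_{l=0}^{s-1}\mathcal T\delta_v(t+l)(r,s-l-1). \tag{8}$$

Put $\Psi(v,t,r,s)=\mathcal Ty_v(t)(r,s)$. Substitute (8) into (7) at time $t+s$, and bound the terms other than $\Psi$ as follows.

- By Lemma 4.4, the left side of (7) is at most $CB$ plus a function of $L^1$ norm at most $C\varepsilon m$.
- The term containing $D_v$ has $L^1$ norm at most $C\varepsilon m$.
- Property (a) implies that the average over $r$ of $|(\mathcal Tx)(r,0)|^2$ is at most $CM|x|^2$. So the term containing $A_v$ has $L^2$ norm at most $C\sqrt{M\varepsilon m}$.
- The sum in (8) is dominated by $\sum_{l=0}^{2M-1}|\mathcal T\delta_v(t+l)(r,s-l-1)|$. By (a), this has $L^2$ norm at most $CM\sqrt{\varepsilon m}$.

We conclude that $|\Psi|\le\mathcal A+\mathcal D$ for nonnegative functions with

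$$\|\mathcal A\|_2\le C\big(B+M\sqrt{\varepsilon m}\big),\qquad\|\mathcal D\|_1\le C\varepsilon m. \tag{9}$$

These constants do not depend on $C_1$ or $C_2$.

*Case I.* Here $m=M$ and $|\Psi|\le4M$. By (5) and (6), $\gamma M\le\|\Psi\|_2^2\le16M$. Hence

$$\gamma M\le\|\Psi\|_2^2\le4\sqrt M\,\|\mathcal A\|_2+4M\|\mathcal D\|_1 .$$

By (9), this gives $\gamma\le C(B/\sqrt M+M\sqrt\varepsilon+\varepsilon M)$. For large $C_1$, the first term is at most $\gamma/2$. So $\varepsilon\ge c/M^2\ge c/B^4$, which suffices because $d<2h_0$.

*Case II.* By (6) and $|y_v(t)|^2\le16m$, at each time at least a $\gamma/32$ fraction of the vertices have $|y_v(t)|^2\ge\gamma m/2$. Lemma 4.7(b) and (9) give

$$c\sqrt m\le\|\Psi\|_1\le C\big(B+M\sqrt{\varepsilon m}+\varepsilon m\big).$$

For large $C_2$, the term $CB$ is at most half the left side. Therefore

$$\varepsilon\ge c\min\{M^{-2},m^{-1/2}\}\ge c\min\{q^2/B^4,\ 1/B\}\ge c\,\varepsilon(B,d). \qquad∎$$

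*Proof of Theorem 4.1.* For $d\ge2$, apply Lemma 4.9 to any $\gamma$-unbalanced graph from Lemma 4.6.

For $d=1$, take one host with $M=C_1B^2$ pages of rates $f_0,\dots,f_{M-1}$, calibrated with $R=\sum_kf_k\le3M/2$. Repeat the proof of Case I with a single index $v$, with $y_v(t)_k=Z_k(t)$, and with $X_S$ on the left of (7). Inequality (6) holds with $\gamma=1$, and the rest of the argument is unchanged. ∎

*Proof of Theorem 4.2.* For fixed $B$ and $d$, the parameters and the signs $H$ are constants. The instance has rational data and is built from $G$ in polynomial time. Lemmas 4.6, 4.8 and 4.9 give the hardness.

For $d=2$ we are in Case I. Declare $S^+_{v,1}$ a host and $S^-_{v,1}$ an IP address when $v$ lies on one side of the bipartition of $G$, and do the reverse on the other side. Every page then lies in at most one host and at most one IP address. ∎

## 5 RELATED WORK

**Crawl scheduling.** Our objective comes from Cho and Garcia-Molina [6]. Azar et al. [3] optimized Poisson rates under a bandwidth limit and studied their derandomization. Kolobov et al. [14] added disjoint host limits that hold in expectation. Eckstein et al. [9] studied politeness for a single source. To our knowledge, no earlier work gives tight bounds on the cost of a finite burst allowance for many pages, with or without overlapping constraints.

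**Perpetual scheduling.** Immorlica and Kleinberg [11] gave an approximation scheme for concave recharging rewards with one request per time slot. Kleinberg and Mishra [13] proved that the exact problem is NP-hard. Theorem 4.2 shows that two crossing families of limits rule out such a scheme for our problem, unless P = NP. Tijdeman [21] and Mendoza-Cadena et al. [18] construct infinite schedules that stay close to prescribed rates, under constraints on each time slot. Delfani and Pappas [8] study token-based update policies for one source, and observe convergence to the average-rate optimum as the bucket grows. For queues with random input, Berry and Gallager [4] found an inverse-square tradeoff between excess cost and delay. The fourth power here reflects the crawler's ability to plan its own requests.

**Discrepancy.** The balancing subroutine is due to Aden-Ali [1], following [2, 15, 16]. Dyadic decomposition, repeated halving and Fourier lower bounds are classical tools [17], and the throttling bound in Theorem 3.1 is a standard concentration argument. Amplifying set-splitting hardness by a matrix follows Charikar, Newman and Nikolov [5]. Lemma 4.7 is a Kashin-type embedding [12], and balancing a graph by roots of unity is related to Thomassen's unit vector flows [20]. The ingredients specific to this paper are the slowly moving phases that turn an infinite schedule into short vectors, and the reduction that turns near-optimal schedules back into phase assignments.

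## 6 CONCLUSION

For Poisson page changes and any family of constraints with at most $d$ per page, enforcing politeness with burst allowance $B$ costs a worst-case fraction $\min\{1/B,d^2/B^4\}$ of freshness, up to polylogarithmic factors. PhaseBalancedCrawl attains this bound online. For $d\ge2$ and large $B$, the same expression is the threshold for polynomial-time approximation, up to those factors and unless P = NP. In the host-and-bandwidth setting of [14], the cost is $B^{-4}$ up to logarithms, which gives quantitative support for optimizing average rates first.

Several questions remain. We do not know whether the logarithmic factors are necessary. Our bounds say little for small $B$, including the pure minimum-delay rule that corresponds to $B=1$. We also assume that each page's constraints are fixed, whereas a crawler can sometimes choose among several addresses of a host.
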